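\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\operatorname{E}}

\begin{document}
\title{\LARGE \bf An Elementary Proof of the Stability Estimates for Backstepping Mean-Field Density Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This work revisits the stability theorem of Zheng, Han and Lin for backstepping density control, which bounds the density error and the velocity errors of a group of $N$ stochastic systems.
The original proof combines two input-to-state stability (ISS) Lyapunov theorems with a pointwise bound on the density that is attributed to the maximum principle.
We give a short proof that needs none of these.
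Because the density has unit mass, the fourth power of its $L^2$ error obeys a linear differential inequality with any prescribed decay rate, and one integration gives the result.
As in the original setting, a global solution is taken as given and the design parameters are bounded inputs that stay away from zero.
The constants may depend on $N$.
In dimensions up to three they are independent of the initial data; in higher dimensions they also involve a bound on the initial velocity errors.
\end{abstract}

\section{Introduction}
A large group of robots can be steered by prescribing the probability density of their positions.
When the robots are actuated through their accelerations, this density reacts to random errors in the individual velocities.
In this work, we look for the most direct way to bound the resulting density error.

Density feedback was first developed for systems whose velocities are assigned directly \cite{eren2017,zheng2021transporting}.
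Zheng, Han and Lin \cite{zheng2022backstepping} extended it to heterogeneous strict-feedback systems by stochastic backstepping \cite{deng1997}.
Their main result, \cite[Theorem 3]{zheng2022backstepping}, estimates the fourth moments of the velocity errors and the expected $L^2$-norm of the density error.
Related robustness results include integral input-to-state stability for bilinear Fokker-Planck equations \cite{hosfeld2018}, and Wasserstein estimates for perturbed gradient flows \cite{pascual2026} and for finite swarms near a target \cite{kalise2026}.
These concern other closed loops or other norms, and we know of no proof of the theorem besides the original one.

That proof bounds the density pointwise by appealing to the maximum principle.
It then derives a gain condition from Poincar\'e's inequality, invokes an infinite-dimensional input-to-state stability (ISS) Lyapunov theorem \cite{dashkovskiy2013}, converts the gain into fourth moments, and invokes a stochastic ISS-Lyapunov theorem \cite{huang2009}.
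The first of these steps is problematic, because the divergence of the velocity error field is not controlled (Remark \ref{rem:pointwise}).

Our approach uses the unit mass of the density in place of a pointwise bound.
Through Nash's inequality, diffusion then supplies any decay rate we ask for, at a price that is polynomial in that rate.
We ask for a rate that exceeds the growth caused by the current velocity errors, and pay with their moments.
The tools are classical.
Combining an $L^1$ bound with an energy estimate is due to Nash \cite{nash1958} and was developed by Alikakos \cite{alikakos1979}; a related interpolation inequality is used for well-posedness in density control in \cite{sinigaglia2022}.
The energy identity and the fourth-moment computation already appear in \cite{zheng2022backstepping}.
What we add is: 1) a self-contained proof that uses no ISS theorem and no pointwise bound, and 2) the observation that, if the pointwise bound is granted, the density estimate takes one line.

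Section \ref{sec:prelim} fixes notation and proves the one functional inequality needed for the theorem.
Section \ref{sec:problem} describes the closed loop and the assumptions.
Section \ref{sec:main} contains the theorem and its proof, and Section \ref{sec:plane} records the constants in the planar case.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}
Throughout, $\Omega\subset\mathbb{R}^n$ is a bounded convex domain with volume $|\Omega|$ and diameter $\ell$.
We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_{L^1}$, $\|\cdot\|_{L^2}$ for the Lebesgue norms on $\Omega$.
The drift of an It\^o process $Y$ is denoted by $LY$.

\subsection{Nash's inequality}
We use Nash's inequality \cite{nash1958} in its additive form, also known as a super-Poincar\'e inequality \cite{wang2000}.
For completeness we include a proof by the standard averaging method; see \cite{saloffcoste2002}.

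\begin{lemma}\label{lem:nash}
Given $\alpha>0$, there is $C_0=C_0(\Omega,\alpha)$ such that, for all $f\in H^1(\Omega)$ and $\xi\geq1$,
\begin{equation}\label{eq:nash}
    \xi\|f\|_{L^2}^2\leq\alpha\|\nabla f\|_{L^2}^2+C_0\,\xi^{1+n/2}\|f\|_{L^1}^2.
\end{equation}
\end{lemma}

\begin{proof}
By density we may take $f\in C^1(\bar\Omega)$.
For $0<\tau\leq\frac12$, let $f_\tau(x)=|\Omega|^{-1}\int_\Omega f(x+\tau(y-x))dy$.
Then $|f_\tau|\leq\|f\|_{L^1}/(\tau^n|\Omega|)$, and by Cauchy-Schwarz,
\begin{equation*}
    |f-f_\tau|^2(x)\leq\frac{\tau\ell^2}{|\Omega|}\int_\Omega\int_0^\tau\|\nabla f(x+s(y-x))\|^2ds\,dy.
\end{equation*}
The map $x\mapsto x+s(y-x)$ sends $\Omega$ into itself with Jacobian at least $2^{-n}$.
Integrating in $x$, we get
\begin{align*}
    \|f\|_{L^2}^2&\leq\|f-f_\tau\|_{L^2}^2+2\int_\Omega ff_\tau dx\\
    &\leq2^n\ell^2\tau^2\|\nabla f\|_{L^2}^2+\frac{2\|f\|_{L^1}^2}{\tau^n|\Omega|}.
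\end{align*}
Take $\tau=\xi^{-1/2}\min\{\frac12,\sqrt{\alpha/(2^n\ell^2)}\}$ and multiply by $\xi$.
\end{proof}

\section{Problem formulation}\label{sec:problem}
We recall the setting of \cite{zheng2022backstepping}.
The individual systems are
\begin{align*}
    &dx^i=v^idt+g_1(x^i,t)dW_t^i,\quad i=1,\dots,N,\\
    &dv^i=u^idt+g_2^i(x^i,v^i,t)dW_t^i,
\end{align*}
with $x^i\in\Omega$, $v^i\in\mathbb{R}^n$, and independent Wiener processes $W^i$.
Their density $p$ is modeled by $\partial_tp=-\nabla\cdot(vp-\nabla_\sigma p)$ with zero flux through $\partial\Omega$.
Here $v$ is a field that equals $v^i$ at $x^i$, $\sigma=\frac12g_1g_1^T$, and $(\nabla_\sigma p)_j=\sum_l\partial_{x_l}(\sigma_{jl}p)$.

Given a target density $p_*\in L^2(\Omega)$ and a gain $\alpha>0$, the density error and the virtual control are
\begin{equation*}
    \tilde p=p-p_*,\qquad v_d=-\frac{\alpha\nabla\tilde p-\nabla_\sigma p}{p}.
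\end{equation*}
The velocity errors are $\tilde v^i(t)=v^i(t)-v_d(x^i(t),t)$.
The field $\tilde v=v-v_d$ is a continuous extension of these values, required in \cite{zheng2022backstepping} to satisfy
\begin{equation}\label{eq:extension}
    \|\tilde v(x,t)\|\leq M(t):=\max_i\|\tilde v^i(t)\|.
\end{equation}

Along $x^i(t)$, put $B^i=g_2^i-\partial_xv_d\,g_1$, $b^i=\operatorname{Tr}((B^i)^TB^i)$ and $G_j=\frac12\operatorname{Tr}(g_1^T\nabla^2v_{d,j}\,g_1)$.
For a gain $k>0$ and design parameters $\epsilon_1(t),\epsilon_2(t)$, the backstepping law is
\begin{align*}
    u^i&=\partial_tv_d+\partial_xv_d\,v^i+G-K^i\tilde v^i,\\
    K^i&=k+\frac{\|p\nabla\tilde p\|^4}{4\epsilon_1^4}+\frac{3(b^i)^2}{4\epsilon_2^2}.
\end{align*}
The closed-loop system under study is
\begin{align}
    \partial_t\tilde p&=\nabla\cdot(\alpha\nabla\tilde p-p\tilde v),\label{eq:p}\\
    d\tilde v^i&=-K^i\tilde v^idt+B^idW_t^i,\label{eq:v}
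\end{align}
again with zero flux.
This is \cite[(16)--(17)]{zheng2022backstepping}, after correcting a repeated factor $\tilde v^i$ and a missing $dt$ in (17) there.

As in \cite{zheng2022backstepping}, we estimate a given solution on $[0,\infty)$ with deterministic initial data, and do not address existence.
Thus $p(\cdot,t)$ is a probability density, the $\tilde v^i$ are It\^o processes, and \eqref{eq:p} may be tested against $\tilde p$.
The last requirement means that, almost surely, $z(t):=\|\tilde p(\cdot,t)\|_{L^2}^2$ is locally absolutely continuous and, for almost every $t$,
\begin{equation}\label{eq:energy}
    \dot z=-2\alpha\|\nabla\tilde p\|_{L^2}^2+2\int_\Omega p\,\tilde v\cdot\nabla\tilde p\,dx.
\end{equation}
This covers classical solutions and the usual $H^1$ weak solutions.

The parameters $\epsilon_1,\epsilon_2$ are treated in \cite{zheng2022backstepping} as deterministic inputs, and the input space there carries the sup-norm.
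We accordingly assume
\begin{equation}\label{eq:inputs}
    \epsilon_1(t),\epsilon_2(t)\geq c>0,\qquad\bar\epsilon:=\sup_{t\geq0}\epsilon_2(t)<\infty.
\end{equation}
The upper bound is not repeated in the statement of \cite[Theorem 3]{zheng2022backstepping}.
Remark \ref{rem:unbounded} explains its role and what holds without it.

\begin{problem}[Stability estimates]
Bound $\E[\|\tilde v^i\|^4]$ and $\E[\|\tilde p\|_{L^2}]$ by exponentially decaying terms in the initial errors, plus terms in $\epsilon_1$ and $\epsilon_2$.
\end{problem}

\section{Stability of backstepping density control}\label{sec:main}
The following are the estimates of \cite[Theorem 3]{zheng2022backstepping}, with the dependence of the constants made explicit.

\begin{theorem}\label{thm:main}
For a solution of \eqref{eq:extension}--\eqref{eq:v} under assumption \eqref{eq:inputs}, there are constants $\beta_j,\gamma_j>0$, $j=1,2,3$, such that for all $i$ and $t\geq0$,
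\begin{align}
    \E[\|\tilde v^i(t)\|^4]&\leq\|\tilde v^i(0)\|^4e^{-\beta_1t}+\gamma_1\epsilon_2(t)^2,\label{eq:main v}\\
    \E[\|\tilde p(\cdot,t)\|_{L^2}]&\leq\|\tilde p(\cdot,0)\|_{L^2}e^{-\beta_2t}+\max_i\|\tilde v^i(0)\|^2e^{-\beta_3t}\nonumber\\
    &\quad+\gamma_2\epsilon_1(t)+\gamma_3\epsilon_2(t).\label{eq:main p}
\end{align}
The constants depend only on $\Omega,\alpha,k,N,\|p_*\|_{L^2},c,\bar\epsilon$ and, if $n\geq4$, on an upper bound for $M(0)$.
\end{theorem}

\begin{proof}
We begin with \eqref{eq:v}.
Let $r=\|\tilde v^i\|$, let $q\geq4$, and define $\rho_q>0$ by $\rho_q^4=(q-1)^2\bar\epsilon^2/(12k)$.
The Hessian of $w\mapsto\|w\|^q$ is at most $q(q-1)\|w\|^{q-2}I$, so It\^o's formula gives
\begin{align*}
    Lr^q&\leq qr^{q-4}\Big(-kr^4-\frac{3(b^ir^2)^2}{4\bar\epsilon^2}+\frac{q-1}{2}b^ir^2\Big)\\
    &\leq qkr^{q-4}(\rho_q^4-r^4)\leq4k(\rho_q^q-r^q).
\end{align*}
Here we maximized the quadratic in $b^ir^2$ and then used the convexity of $s\mapsto s^{q/4}$.
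Thus $e^{4kt}(r^q-\rho_q^q)$ is a local supermartingale, bounded below on bounded time intervals.
By Fatou's lemma,
\begin{equation}\label{eq:moments}
    \E[\|\tilde v^i(t)\|^q]\leq\|\tilde v^i(0)\|^qe^{-4kt}+\rho_q^q.
\end{equation}
The case $q=4$ gives \eqref{eq:main v} with $\beta_1=4k$ and $\gamma_1=\rho_4^4/c^2$.

We turn to \eqref{eq:p}.
Let $\lambda\geq1$ be any constant and put $\eta(t)=\lambda+2M(t)^2/\alpha$.
By \eqref{eq:energy}, \eqref{eq:extension} and Young's inequality,
\begin{align}
    \dot z&\leq-\alpha\|\nabla\tilde p\|_{L^2}^2+\alpha^{-1}M^2\|p\|_{L^2}^2\label{eq:young}\\
    &\leq-\alpha\|\nabla\tilde p\|_{L^2}^2+\eta\big(z+\|p_*\|_{L^2}^2\big).\nonumber
\end{align}
Since $\|\tilde p\|_{L^1}\leq2$, Lemma \ref{lem:nash} with $\xi=2\eta$ turns this into
\begin{equation*}
    \dot z\leq\eta\,(C_1\eta^{n/2}-z),\qquad C_1=2^{3+n/2}C_0+\|p_*\|_{L^2}^2.
\end{equation*}
Multiply by $2z$ and use $2z(a-z)\leq a^2-z^2$.
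With $q=\max\{8,2n+2\}$ and $A=C_1^2(1+2/\alpha)^{q/2}$, we obtain the linear inequality
\begin{equation}\label{eq:linear}
    \frac{d}{dt}z^2+\lambda z^2\leq C_1^2\eta^{n+1}\leq A\big(\lambda^{q/2}+M^q\big).
\end{equation}

The constant $A$ does not depend on $\lambda$.
We may therefore fix $R\geq\max\{1,M(0)\}$ and choose
\begin{equation*}
    \lambda=1+4k+ANR^{q-8}.
\end{equation*}
For $n\leq3$ we have $q=8$, so $R$ drops out.
Integrate \eqref{eq:linear} along each sample path and take expectations.
By $M^q\leq\sum_i\|\tilde v^i\|^q$ and \eqref{eq:moments},
\begin{align*}
    \E[z(t)^2]&\leq z(0)^2e^{-\lambda t}+\frac{ANM(0)^q}{\lambda-4k}e^{-4kt}\\
    &\quad+\frac{A}{\lambda}\big(\lambda^{q/2}+N\rho_q^q\big)\\
    &\leq z(0)^2e^{-\lambda t}+M(0)^8e^{-4kt}+A\lambda^{q/2}+\rho_q^q.
\end{align*}
Finally, $\E[\|\tilde p\|_{L^2}]\leq\E[z^2]^{1/4}$ and the fourth root is subadditive, so
\begin{align}
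    \E[\|\tilde p(\cdot,t)\|_{L^2}]&\leq\|\tilde p(\cdot,0)\|_{L^2}e^{-\lambda t/4}+M(0)^2e^{-kt}\nonumber\\
    &\quad+A^{1/4}\lambda^{q/8}+\rho_q^{q/4}.\label{eq:explicit}
\end{align}
This gives \eqref{eq:main p} with $\beta_2=\lambda/4$, $\beta_3=k$, $\gamma_2=A^{1/4}\lambda^{q/8}/c$ and $\gamma_3=\rho_q^{q/4}/c$.
\end{proof}

The remarks below are not used in the proof.

\begin{remark}\label{rem:pointwise}
The argument in \cite{zheng2022backstepping} uses a deterministic bound $p\leq c_2$, valid for all times, and its constants depend on $c_2$.
If such a bound is granted, then $p,p_*\geq0$ and $\int_\Omega p\,dx=1$ give
\begin{equation*}
    \|\tilde p\|_{L^2}^2\leq\|p\|_{L^2}^2+\|p_*\|_{L^2}^2\leq\frac{c_2+\|p_*\|_{L^2}^2}{c^2}\,\epsilon_1(t)^2.
\end{equation*}
This line proves \eqref{eq:main p} in every dimension, with constants free of $N$ and $R$.
The whole theorem then consists of this line and the case $q=4$ of \eqref{eq:moments}.
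In particular, the appearance of $N$ and $R$ in Theorem \ref{thm:main} loses nothing when $c_2$ is available.

We did not take this route because the maximum principle does not supply $c_2$.
The equation for $p$ contains the term $-(\nabla\cdot\tilde v)p$, on which \eqref{eq:extension} gives no control.
For instance, on $\Omega=(0,1)$ with $p_*=1$ and a constant field $\tilde v=\mu>0$, the stationary density is proportional to $e^{\mu x/\alpha}$ and its supremum exceeds $\mu/\alpha$.
A pointwise bound must therefore depend on $\tilde v$, which is random and not known to be bounded.
\end{remark}

\begin{remark}\label{rem:unbounded}
The estimates at time $t$ use $\epsilon_2$ only on $[0,t]$, and $A,\lambda$ do not involve $\bar\epsilon$.
If $\epsilon_2$ is only locally bounded, \eqref{eq:moments} and \eqref{eq:explicit} therefore remain true with $\sup_{s\leq t}\epsilon_2(s)$ in place of $\bar\epsilon$.
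This running supremum is also what the ISS theorems quoted in \cite{zheng2022backstepping} provide.

Replacing it by $\epsilon_2(t)$ needs some restriction, at least for \eqref{eq:v} with a general noise coefficient.
Consider the scalar equation without the $\epsilon_1$ term.
For $j=0,1,\dots$, prescribe $b^i=\epsilon_2=1$ on $[2j,2j+1)$ and $b^i=\epsilon_2=j+1$ on $[2j+1,2j+2)$.
Then $K^i=k+\frac34$, and the variance of $\tilde v^i(2j)$ is at least $je^{-2k-3/2}$, although $\epsilon_2(2j)=1$.
We do not claim \eqref{eq:main v}--\eqref{eq:main p} for arbitrary unbounded $\epsilon_2$.
\end{remark}

\begin{remark}\label{rem:small}
Here, as in \cite{zheng2022backstepping}, the gains in \eqref{eq:main p} involve $1/c$, so that estimate does not show that the error becomes small with $\bar\epsilon$.
The same tools do show it.
Take $\xi=1+4M^2/\alpha$ in \eqref{eq:nash}, multiply by $2M^2/(\alpha\xi)\leq\frac12$, and insert the result in \eqref{eq:young}, using $\|p\|_{L^2}^2\leq2z+2\|p_*\|_{L^2}^2$.
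This gives
\begin{equation*}
    \dot z\leq-\tfrac{\alpha}{2}\|\nabla\tilde p\|_{L^2}^2+C(M^2+M^{n+2}).
\end{equation*}
Since $\tilde p$ has zero mean, Poincar\'e's inequality bounds the first term by $-\kappa z$ for some $\kappa>0$.
Integrating and using \eqref{eq:moments} with H\"older's inequality, we find
\begin{equation*}
    \limsup_{t\to\infty}\E[\|\tilde p(\cdot,t)\|_{L^2}^2]\leq C'\big(\bar\epsilon+\bar\epsilon^{\,1+n/2}\big),
\end{equation*}
where $C'$ depends only on $\Omega,\alpha,k,N$ and $\|p_*\|_{L^2}$.
\end{remark}

\section{Density control in the plane}\label{sec:plane}
As an illustration, take $n=2$ and constant parameters $\epsilon_1=\epsilon_2=c$, as in the simulation of \cite{zheng2022backstepping}.
Then $q=8$ and $\lambda=1+4k+AN$.
For all initial data, Theorem \ref{thm:main} holds with
\begin{align*}
    &\beta_1=4k,&&\beta_2=\frac{\lambda}{4},&&\beta_3=k,\\
    &\gamma_1=\frac{3}{4k},&&\gamma_2=\frac{A^{1/4}\lambda}{c},&&\gamma_3=\frac{7}{\sqrt{12k}}.
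\end{align*}
None of these depends on the noise coefficients $g_1,g_2^i$, so heterogeneity has no effect on the bounds.
We have not tried to optimize $\gamma_2$, which grows linearly with $N$.

\section{Conclusion}
We gave a direct proof of the stability estimates of \cite{zheng2022backstepping} for global solutions with bounded design parameters that stay away from zero.
It\^o's formula bounds the moments of the velocity errors, and unit mass with Nash's inequality reduces the density equation to one linear differential inequality.
Neither an ISS-Lyapunov theorem nor a pointwise bound on the density is needed.
Well-posedness of the closed loop, including positivity of the density, is presupposed here as in \cite{zheng2022backstepping} and deserves a separate study.

\begin{thebibliography}{99}

\bibitem{eren2017}
U.~Eren and B.~A\c{c}{\i}kme\c{s}e, ``Velocity field generation for density control of swarms using heat equation and smoothing kernels,'' \emph{IFAC-PapersOnLine}, 2017. arXiv:1710.00299.

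\bibitem{zheng2021transporting}
T.~Zheng, Q.~Han, and H.~Lin, ``Transporting robotic swarms via mean-field feedback control,'' \emph{IEEE Transactions on Automatic Control}, 2021. arXiv:2006.11462.

\bibitem{zheng2022backstepping}
T.~Zheng, Q.~Han, and H.~Lin, ``Backstepping mean-field density control for large-scale heterogeneous nonlinear stochastic systems,'' in \emph{American Control Conference}, 2022. arXiv:2109.00605.

\bibitem{deng1997}
H.~Deng and M.~Krsti\'c, ``Stochastic nonlinear stabilization---I: A backstepping design,'' \emph{Systems \& Control Letters}, vol.~32, no.~3, pp.~143--150, 1997.

\bibitem{hosfeld2018}
R.~Hosfeld, B.~Jacob, and F.~L. Schwenninger, ``Integral input-to-state stability of unbounded bilinear control systems,'' arXiv:1811.08470.

\bibitem{pascual2026}
G.~Pascual and S.~Mart\'inez, ``Input-to-state stability of gradient flows in distributional space,'' arXiv:2603.28910.

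\bibitem{kalise2026}
D.~Kalise, L.~M. Moschen, and G.~A. Pavliotis, ``Mean-field feedback control on $N$-agent swarms: long-time local stabilization guarantees,'' arXiv:2612.45336.

\bibitem{dashkovskiy2013}
S.~Dashkovskiy and A.~Mironchenko, ``Input-to-state stability of infinite-dimensional control systems,'' \emph{Mathematics of Control, Signals, and Systems}, vol.~25, no.~1, pp.~1--35, 2013.

\bibitem{huang2009}
L.~Huang and X.~Mao, ``On input-to-state stability of stochastic retarded systems with Markovian switching,'' \emph{IEEE Transactions on Automatic Control}, vol.~54, no.~8, pp.~1898--1902, 2009.

\bibitem{nash1958}
J.~Nash, ``Continuity of solutions of parabolic and elliptic equations,'' \emph{American Journal of Mathematics}, vol.~80, no.~4, pp.~931--954, 1958.

\bibitem{alikakos1979}
N.~D. Alikakos, ``$L^p$ bounds of solutions of reaction-diffusion equations,'' \emph{Communications in Partial Differential Equations}, vol.~4, no.~8, pp.~827--868, 1979.

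\bibitem{sinigaglia2022}
C.~Sinigaglia, A.~Manzoni, F.~Braghin, and S.~Berman, ``Robust optimal density control of robotic swarms,'' arXiv:2205.12592.

\bibitem{wang2000}
F.-Y. Wang, ``Functional inequalities for empty essential spectrum,'' \emph{Journal of Functional Analysis}, vol.~170, no.~1, pp.~219--245, 2000.

\bibitem{saloffcoste2002}
L.~Saloff-Coste, \emph{Aspects of Sobolev-Type Inequalities}. Cambridge University Press, 2002.

\end{thebibliography}

\end{document}
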